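# On Preconditioning with Optimally Trained Autoregressive Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

A normalizing flow can reparametrize a target before a local sampler is run. Experiments suggest that, on unimodal targets, this stays safe in high dimension even when the flow is inexact. We test this belief on log-concave targets and affine autoregressive flows trained to global optimality. Maximum likelihood training never creates a barrier: the latent distribution has identity covariance and Poincaré constant at most 24, in every dimension $d$, with no smoothness or conditioning assumption. It can nevertheless ruin the sampler. We construct strongly log-concave targets of bounded condition number on which latent MALA needs $e^{cd}$ steps for every step size, while MALA without a flow needs $O(d)$. Reverse Kullback–Leibler training loses the first guarantee. It can turn a target of condition number close to 1 into a latent distribution with Poincaré constant at least $cd/\log^2 d$.

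## 1. Introduction

If a bijection $T$ sends the standard Gaussian to a target $\pi$ on $\mathbb R^d$, then sampling $\pi$ is immediate. A learned map does this only approximately, and there are two common corrections. One uses draws from the flow as independent proposals. The other runs a local sampler on the law of $T^{-1}(X)$, $X\sim\pi$, and maps the output through $T$ (Parno & Marzouk, 2018; Hoffman et al., 2019). Grenioux et al. (2023) call these *flow-MCMC* and *neutra-MCMC*.

In their comparison, neutra-MCMC is the more robust choice on unimodal targets, and an imperfect flow still improves on having no flow. This finding is empirical, as their mixing bound concerns independent proposals. It also does not follow from log-concave sampling theory, because a nonlinear map need not preserve log-concavity.

We therefore ask: *can a perfectly trained flow make a log-concave target harder to sample?* We remove estimation and optimization errors, leaving only the error of the architecture, and answer the question for affine autoregressive flows.

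- The maximum likelihood flow can increase the mixing time of the Metropolis-adjusted Langevin algorithm (MALA) from linear to exponential in the dimension (Section 3.1).
- The optimal reverse Kullback–Leibler (KL) flow can increase the Poincaré constant by a factor nearly linear in the dimension (Section 3.2).
- The maximum likelihood flow gives every log-concave target a latent Poincaré constant of at most 24. This extends to funnel and banana deformations of such targets (Section 4).

The exponential slowdown is thus a failure of discretization. On the same example, the latent Langevin diffusion relaxes in constant time.

## 2. Background

### 2.1. Affine autoregressive flows

Write $x_{<i}=(x_1,\dots,x_{i-1})$. Let $\mathcal A$ be the set of maps $x=T(z)$ defined recursively by

$$x_i=m_i(x_{<i})+s_i(x_{<i})\,z_i,\qquad i=1,\dots,d,$$

with measurable $m_i$ and $s_i>0$. These are the masked or inverse autoregressive layers with unrestricted conditioners (Kingma et al., 2016; Papamakarios et al., 2017). They form a group under composition. The *push-forward* $q_T$ is the law of $T(Z)$ for $Z\sim\mathcal N(0,I_d)$. The *latent distribution*, or push-backward, is the law of $T^{-1}(X)$ for $X\sim\pi$.

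Maximum likelihood minimizes $\mathrm{KL}(\pi\|q_T)$. By the chain rule, this amounts to fitting a Gaussian to each conditional law of $X_i$ given $X_{<i}$. The minimum is finite for all targets below, and the minimizer $T^{\rm ML}$ is given almost everywhere by

$$m_i=\mathbb E[X_i\mid X_{<i}],\qquad s_i^2=\operatorname{Var}(X_i\mid X_{<i}).\tag{1}$$

Variational training minimizes the reverse divergence $\mathrm{KL}(q_T\|\pi)$, with minimizer $T^{\rm VI}$. We denote the two latent distributions by $\nu^{\rm ML}$ and $\nu^{\rm VI}$.

### 2.2. Sampling in the latent space

For a latent density $\nu$, we consider Metropolis–Hastings kernels with proposal $\mathcal N(M_\sigma(z),\sigma^2I_d)$, where

$$M_\sigma(z)=z,\qquad M_\sigma(z)=z+\tfrac{\sigma^2}{2}\nabla\log\nu(z),\qquad\text{or}\qquad M_\sigma(z)=\sqrt{1-\sigma^2}\,z.\tag{2}$$

These are random walk Metropolis, MALA and preconditioned Crank–Nicolson. The last requires $\sigma\le1$, and at $\sigma=1$ it is flow-MCMC.

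We call $\pi\propto e^{-V}$ *$\kappa$-conditioned* if $V$ is strongly convex with Lipschitz gradient and the ratio of the two constants is at most $\kappa$. For fixed $\kappa$, suitably tuned MALA on $\pi$ reaches total variation distance $1/4$ in $O(d)$ steps from any start $\mu\le2\pi$ (Dwivedi et al., 2019).

The *Poincaré constant* $C_{\rm P}(\nu)$ is the least $C$ such that

$$\operatorname{Var}_\nu f\le C\int|\nabla f|^2\,\mathrm d\nu$$

for all bounded smooth $f$ with bounded gradient. It is at least the largest eigenvalue of the covariance of $\nu$. It is also the relaxation time of the Langevin diffusion, along which the $\chi^2$ divergence to $\nu$ contracts by a factor $e^{-2t/C_{\rm P}(\nu)}$ in time $t$.

## 3. Synthetic case studies

### 3.1. Maximum likelihood flows can slow neutra-MCMC exponentially

**Theorem 3.1.** *There are universal constants $\kappa,c,d_0>0$ such that for every $d\ge d_0$ there is a $\kappa$-conditioned target on $\mathbb R^d$ with the following properties. The map $T^{\rm ML}$ is a $C^1$-diffeomorphism, $\nu=\nu^{\rm ML}$ has a positive $C^1$ density, and:*

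1. *There is a Borel set $\mathsf G$ with $\nu(\mathsf G)\ge1-e^{-cd}$ that meets every line parallel to the first axis in a set of length at most $e^{-2cd}$.*
2. *The start $\mu=\nu(\cdot\mid z_d>0)$ satisfies $\mu\le2\nu$. For any kernels $P_1,\dots,P_N$ from (2), with any step sizes,*
$$\|\mu P_1\cdots P_N-\nu\|_{\rm TV}\ge\tfrac12-4Ne^{-cd}.$$

The proof is in Appendix A. The conditionals of the target have a steep wall on the left and a Gaussian tail on the right. When earlier coordinates penetrate the wall, a little mass is removed from the far tail of later ones. The flow sees only the resulting drop in variance. It responds by rescaling the whole conditional, which also moves points at the wall, where the true conditional has not changed.

This spurious feedback amplifies perturbations geometrically along the coordinates. A latent point can then map to a typical point of the target only if its first coordinate is tuned to exponential precision.

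### 3.2. Reverse KL flows can create a slow direction

**Theorem 3.2.** *For every $\kappa>1$ there are $c,d_0>0$ such that for every $d\ge d_0$ there is a $\kappa$-conditioned target on $\mathbb R^d$ with the following properties. The flow $T^{\rm VI}$ exists and is almost everywhere unique. The covariance of $\nu^{\rm VI}$ has an eigenvalue at most $2$ and an eigenvalue at least $cd/\log^2d$. In particular,*
$$C_{\rm P}(\nu^{\rm VI})\ge cd/\log^2d.$$

The proof is in Appendix B. Variational bias makes the flow fit each of many conditionals in a region that the target almost never visits. In that region the coordinate is coupled to $x_1$. The inverse flow then adds the same function of $x_1$ to many coordinates that were nearly independent.

## 4. New relaxation rates for the latent diffusion

Maximum likelihood excludes the behavior of Theorem 3.2 on a much larger class of targets.

**Assumption 4.1.** The target is the law of $A(X')$, where $A\in\mathcal A$ and $X'$ has a log-concave density on $\mathbb R^d$.

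Taking $A$ to be the identity covers all log-concave densities, including uniform distributions on convex bodies. The funnel and banana targets of Grenioux et al. (2023) have this form with $X'$ Gaussian. The assumption allows any log-concave vector in its place.

**Theorem 4.2 (Dimension-free Poincaré inequality).** *Under Assumption 4.1, $\nu^{\rm ML}$ has mean zero and identity covariance, and*
$$1\le C_{\rm P}(\nu^{\rm ML})\le24.$$

The proof is in Appendix C. The constant cannot be lowered below 4, the Poincaré constant of the unit exponential distribution.

The flow need not be accurate. For the uniform distribution on a cube, $\nu^{\rm ML}$ is uniform on $[-\sqrt3,\sqrt3]^d$, so a flow draw lands in the support with probability less than $0.92^d$. Nor can a linear map replace the flow. The funnel has coordinates with no exponential moment, so none of its invertible linear images has a finite Poincaré constant.

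Log-concavity of the individual conditionals would not suffice. Let $X_1$ be standard Gaussian. Given $X_1$, let the other coordinates be i.i.d., standard Gaussian if $X_1>0$ and uniform on $[-\sqrt3,\sqrt3]$ otherwise. Then (1) is the identity map, while the 1-Lipschitz function $d^{-1/2}\sum_i|x_i|$ has variance of order $d$.

## 5. Related Works

**Analysis of preconditioning.** Hird & Livingstone (2023) quantify the effect of linear preconditioners and show that common choices can increase the condition number. That damage is limited: whitening a $\kappa$-conditioned target by its covariance leaves it $\kappa^2$-conditioned. Zhang et al. (2023) analyze Langevin algorithms with nonlinear maps under assumptions on the transformed target. Here the assumptions concern the original target, and the training objective determines the map. Behrmann et al. (2021) document exploding inverses in trained invertible networks. Theorem 3.1 shows that instability can be forced by the population objective on a well-conditioned target.

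**Poincaré inequalities for log-concave measures.** The closest result to Theorem 4.2 is due to Cordero-Erausquin & Gozlan (2017). For log-concave $X$ and the recentered vector $\bar X_i=X_i-m_i(X_{<i})$, they prove

$$\operatorname{Var}f(\bar X)\le C\sum_i\mathbb E\big[s_i^2\,(\partial_if(\bar X))^2\big].$$

Theorem 4.2 does not follow by changing variables, because dividing by $s_i(X_{<i})$ introduces off-diagonal derivatives. Our proof is an infinitesimal version of their strategy, which combines the Knothe map with one-dimensional inequalities. The additional step controls the random scales through conditional second moments.

The analogous question for linear whitening is the Kannan–Lovász–Simonovits problem; see Klartag (2023) for an $O(\log d)$ bound on the Poincaré constant. We use no result on that problem.

**Constructions.** The recursion in Appendix A is modeled on GARCH processes (Bollerslev, 1986). The sequential gates in Appendix B resemble the chain functions used in optimization lower bounds (Carmon et al., 2020).

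## 6. Conclusion

The table summarizes the results for $\kappa$-conditioned targets, with $\kappa$ a sufficiently large constant.

| Flow | Latent Poincaré constant | Latent MALA steps, warm start |
|---|---|---|
| Linear, maximum likelihood | at most $\kappa$ | $O(d)$ |
| Autoregressive, maximum likelihood | at most $24$ | can be $e^{cd}$ |
| Autoregressive, reverse KL | can be at least $cd/\log^2d$ | not determined here |

A better likelihood, an identity latent covariance and the absence of barriers do not together certify that a flow is a good preconditioner. The condition number in Theorem 3.1 is very large, and we make no claim about how often the instability occurs in practice. The results do not cover layers with different variable orders, spline flows, or Hamiltonian proposals with several leapfrog steps.

## A. Proof of Theorem 3.1

### A.1. Design of the target

Let $\varphi$ be the standard normal density. All constants below are independent of $d$.

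**The tail perturbation.** There is $k\in C_c^\infty((0,\infty))$ such that

$$k\ge-1,\qquad\int k\varphi=\int xk\varphi=0,\qquad\int x^2k\varphi\ge64.\tag{3}$$

To construct it, choose $k_0,k_1\in C_c^\infty((0,1))$ with $\int x^rk_l\varphi=\mathbf 1_{r=l}$ for $r,l\in\{0,1\}$. Choose $\eta>0$ with $\eta\|k_0\|_\infty+2\eta\|k_1\|_\infty\le1$. For $R\ge1$, take a smooth $k_*\ge0$ supported in $[R,R+1]$ with $\int k_*\varphi=\eta/R$, and set

$$k=k_*-\Big(\int k_*\varphi\Big)k_0-\Big(\int xk_*\varphi\Big)k_1.$$

The correction has supremum norm at most 1, and $\int x^2k\varphi\ge\eta R-1$. A large $R$ gives (3).

**The link function.** Put

$$B=\max(1,\|k\|_\infty,\|k'\|_\infty,\|k''\|_\infty),\qquad\beta=\frac1{64B^2},\qquad\alpha=\beta e^{-16B},\qquad\varepsilon=\frac\alpha{64}.$$

Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to 1 on $(-\infty,-1]$ and to 0 on $[0,\infty)$, with $|\chi'|\le2$. Define $\Theta$ on $[0,\infty)$ by $\Theta(0)=0$ and $\Theta'(a)=\frac14\chi\big(\log(a/\beta)/(16B)\big)$. Then $\Theta'=1/4$ on $[0,\alpha]$, $\Theta'=0$ on $[\beta,\infty)$, and

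$$0\le\Theta\le\beta/4,\qquad0\le\Theta'\le1/4,\qquad a|\Theta''(a)|\le1/(32B).\tag{4}$$

**The conditionals.** Let $h(x)=\min(x,0)^2/(2\varepsilon^2)$. Let $p=c_\varepsilon\varphi e^{-h}$ be a probability density, so that $c_\varepsilon=2/(1+\varepsilon/\sqrt{1+\varepsilon^2})\in(1,2)$. Since $\varepsilon<1/100$, Gaussian integration gives

$$m:=\int xp=\int|h'|p=\frac{c_\varepsilon\varphi(0)}{1+\varepsilon^2}\ge\frac34,\qquad\int hp\le\frac\varepsilon2,\qquad\int x^2p\le1.\tag{5}$$

For $0\le\theta\le\beta/4$, define $p_\theta=(1-\theta k)p$, and note that $|\theta k|\le1/256$. By (3), this is a probability density with mean $m$ and variance

$$s(\theta)^2=s(0)^2-\theta c_\varepsilon\int x^2k\varphi\le1.$$

Hence $(\log s)'\le-32$, and

$$s(\theta)/s(\theta')\ge1+32(\theta'-\theta)\qquad\text{for }\theta\le\theta'.\tag{6}$$

By the law of large numbers, we can fix $n$ such that the average of $|h'|$ over $n$ independent draws from $p$ is below $1/2$ with probability at most $1/64$.

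**The joint law.** Let $L$ be the largest even integer with $nL+2\le d$. The first coordinate, denoted $x_0$, is standard Gaussian. Set $a_{-1}=0$ and $a_0=b_0=x_0^2/(4n)$. For $t=1,\dots,L$, given the past, draw $x_{t,1},\dots,x_{t,n}$ independently from $p_{\Theta(a_{t-1})}$, and set

$$b_t=\frac1n\sum_jh(x_{t,j}),\qquad a_t=b_t+\frac12a_{t-2}.$$

The remaining $d-1-nL\ge1$ coordinates form an independent standard Gaussian vector $y$. This defines $\pi$. By (1), $T^{\rm ML}$ fixes $x_0$ and $y$, and otherwise reads

$$x_{t,j}=m+s(\Theta(a_{t-1}))\,z_{t,j}.\tag{7}$$

Since $h$ is $C^1$, the flow, its inverse and the latent density are $C^1$. The latent density is positive.

### A.2. The target is well conditioned

Let $W(a,x)=-\log(1-\Theta(a)k(x))$. Up to a constant, the potential is

$$V=\frac{|y|^2}2+\frac{x_0^2}4+\sum_{t,j}\frac{x_{t,j}^2}2+n\sum_{t=0}^Lb_t+\sum_{t,j}W(a_{t-1},x_{t,j}).$$

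It is $C^1$ and is smooth on each closed orthant, so it suffices to bound its Hessian inside the orthants. Use dots for derivatives along a fixed vector $w$. On an orthant, each $a_t$ and $b_t$ is a nonnegative quadratic form. Therefore

$$\dot a_t^2\le2a_t\ddot a_t,\qquad\sum_t\ddot a_t\le2\sum_t\ddot b_t,\qquad0\le n\sum_t\ddot b_t\le\varepsilon^{-2}|w|^2.\tag{8}$$

From (3) and (4),

$$W_a=\frac{\Theta'k}{1-\Theta k}\ge-\frac14,\qquad W_{aa}\ge-2B|\Theta''|,$$

$$|W_{ax}|=\frac{\Theta'|k'|}{(1-\Theta k)^2}\le B\,\mathbf 1_{a\le\beta},\qquad W_{xx}\ge-\frac{B\beta}2.$$

Consider one term of the last sum in $V$. By (4) and (8), $W_{aa}\dot a^2\ge-\ddot a/8$, and

$$2|W_{ax}\dot a\dot x|\le2B\sqrt{2\beta\ddot a}\,|\dot x|\le\frac{\ddot a}8+16B^2\beta\,\dot x^2=\frac{\ddot a}8+\frac{\dot x^2}4.$$

It follows that

$$\ddot W=W_a\ddot a+W_{aa}\dot a^2+2W_{ax}\dot a\dot x+W_{xx}\dot x^2\ge-\frac{\ddot a}2-\frac{\dot x^2}2.$$

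After summation, $n\sum_t\ddot b_t$ absorbs the terms in $\ddot a$, by (8). Thus $\ddot V\ge|w|^2/2$.

For the upper bound, the four partial derivatives of $W$ above are bounded, and the terms containing $\dot a$ vanish unless $a\le\beta$. Hence $\ddot W\le C(\ddot a+\dot x^2)$, and (8) gives $\ddot V\le C'|w|^2$. The target is $\kappa$-conditioned with $\kappa=2C'$.

### A.3. The latent distribution is exponentially thin

Let $r_t=n^{-1}\sum_j|h'(x_{t,j})|$. Let $\mathsf G$ be the set of $z$ whose image under $T^{\rm ML}$ satisfies

$$\sum_{t=0}^Lb_t\le\varepsilon L,\qquad\#\{1\le t\le L:r_t<1/2\}\le L/32.$$

Since $p_\theta=p$ on the negative half-line, the variables $\min(x_{t,j},0)$ are i.i.d. under $\pi$. So are the pairs $(b_t,r_t)$ for $t\ge1$. Each $b_t$, including $b_0$, has a finite exponential moment. Chernoff's bound, (5) and the choice of $n$ give

$$\nu(\mathsf G^c)\le Ce^{-c_1L}.\tag{9}$$

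On $\mathsf G$ we have $\sum_ta_t\le2\varepsilon L$, so at most $2\varepsilon L/\alpha=L/32$ indices have $a_t>\alpha$. Call $t\in\{1,\dots,L\}$ *bad* if $r_t<1/2$ or $a_{t-1}>\alpha$. Each point of $\mathsf G$ has at most $L/16$ bad indices.

We next bound the response of one coordinate to a change of scale. Let $\theta\le\theta'$, $x=m+s(\theta)\zeta$ and $x'=m+s(\theta')\zeta$, for some $\zeta\in\mathbb R$. We claim that

$$h(x)-h(x')\ge16(\theta'-\theta)\,|h'(x')|.\tag{10}$$

If $x'\ge0$, then $h(x')=h'(x')=0$ and the claim holds. If $x'<0$, then (5) and (6) give

$$x'-x=\big(s(\theta)/s(\theta')-1\big)(m-x')\ge16(\theta'-\theta),$$

and convexity of $h$ gives (10).

Now take $z,z'\in\mathsf G$ differing only in their first coordinate, with $a_0'\ge a_0$. Put $D_t=(-1)^t(a_t'-a_t)$. By (7) and (10), with the latent block fixed, $b_t$ is a nonincreasing function of $a_{t-1}$. Induction therefore gives

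$$D_t=|b_t'-b_t|+\tfrac12D_{t-2}\ge0\qquad(t\ge1).$$

If $t$ is bad for neither point, the two values of $\Theta(a_{t-1})$ differ by $D_{t-1}/4$. Averaging (10) over the block yields

$$D_t\ge16\cdot\frac{D_{t-1}}4\cdot\frac12=2D_{t-1}.$$

Split the indices into the $L/2$ pairs $(t-1,t)$ with $t$ even. At most $L/8$ pairs contain an index that is bad for either point. For those pairs $D_t\ge D_{t-2}/2$, and for all others $D_t\ge4D_{t-2}$. Thus

$$2\varepsilon L\ge D_L\ge4^{3L/8}\,2^{-L/8}D_0\ge2^{L/2}\,\frac{\big||z_0'|-|z_0|\big|^2}{4n}.$$

Every section of $\mathsf G$ parallel to the first axis therefore has length at most $2\sqrt{8n\varepsilon L}\,2^{-L/4}$. Since $L\sim d/n$, this and (9) prove part 1 for small $c$ and large $d$.

### A.4. Every step size fails

Let $Z\sim\nu$. For a kernel from (2), let $Z^*$ be the proposal and $Z'\sim\nu$ the next state.

If $\sigma\ge e^{-cd}$, the first coordinate of $Z^*$ has density at most $1/\sigma$ given $Z$ and the other proposal coordinates. By part 1,

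$$\mathbb P(Z'\ne Z)\le\mathbb P(Z^*\in\mathsf G)+\mathbb P(Z'\notin\mathsf G)\le2e^{-cd}.$$

If $\sigma<e^{-cd}$, use that the last latent coordinate is an independent standard Gaussian. For all three proposals, $Z_d^*=\lambda Z_d+\sigma\xi$, with $\lambda\ge1/2$ and $\xi$ an independent standard Gaussian. The proposal changes the sign of $Z_d$ with probability $\arctan(\sigma/\lambda)/\pi\le\sigma$.

In both cases a stationary step changes that sign with probability at most $2e^{-cd}$. Started from $\mu$, the chain has law at most $2\nu$ at every time. After $N$ steps it thus gives mass at most $4Ne^{-cd}$ to $\{z_d<0\}$, a set of $\nu$-mass $1/2$. This proves part 2. ∎

## B. Proof of Theorem 3.2

Fix $0<\delta<1/100$ with $(1+4\delta)/(1-4\delta)\le\kappa$. Constants may depend on $\delta$. Let $\xi\sim\mathcal N(0,1)$.

### B.1. The optimal flow

Suppose that $\nabla V-\mathrm{Id}$ is $4\delta$-Lipschitz. Set $V_d=V$ and

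$$V_{i-1}(x_{<i})=\min_{m\in\mathbb R,\ s>0}\big\{\mathbb E\,V_i(x_{<i},m+s\xi)-\log s\big\}.\tag{11}$$

Partial minimization preserves convexity of $V_i-(1-4\delta)|\cdot|^2/2$. Taking an infimum preserves concavity of $V_i-(1+4\delta)|\cdot|^2/2$. Hence each $\nabla V_i-\mathrm{Id}$ is $4\delta$-Lipschitz. The objective in (11) is strictly convex and coercive in $(m,s)$, so its minimizer is unique.

A flow with finite reverse KL has finite second moments, and that divergence equals $\mathbb E_{q_T}[V-\sum_i\log s_i]$ up to a constant. Telescoping writes this as $V_0$ plus the expected excesses over the minima in (11). Since $q_T$ has a positive density, $T^{\rm VI}$ is given almost everywhere by those minimizers.

With $F=V_i(x_{<i},\cdot)$, the first-order conditions are

$$\mathbb E\,F'(m+s\xi)=0,\qquad\mathbb E\,\xi F'(m+s\xi)=1/s.\tag{12}$$

Gaussian integration by parts in the second condition gives $|s^{-2}-1|\le4\delta$.

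### B.2. Design of the target

**Variational bias.** Let $U(\omega)=\omega^2/2+b(\omega)$, where $b\ne0$ is smooth and compactly supported, with $|b''|\le\delta$. Define

$$\Lambda(t)=\log\int e^{t\omega-U(\omega)}\mathrm d\omega,\qquad G(t)=\max_{m,\,s>0}\{tm-\mathbb E\,U(m+s\xi)+\log s\}.$$

Both functions are convex with 2-Lipschitz derivative. Indeed, $\Lambda''$ is the variance of a $\frac12$-strongly log-concave law, and $G$ is the conjugate of a $\frac12$-strongly convex function.

The function $J=\Lambda-G-\frac12\log(2\pi e)$ is the least reverse KL between a Gaussian and the density proportional to $e^{t\omega-U}$. It is positive because that density is not Gaussian. Testing with $\mathcal N(t,1)$ shows that $J(t)\to0$ as $t\to-\infty$. Hence $J'(t_0)>0$ for some $t_0$. Replacing $U(\omega)$ by $U(\omega)-t_0\omega$, we may assume that $J'(0)>0$.

For a large constant $A$, put

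$$n=\lceil A\log d\rceil,\qquad K=\Big\lfloor\frac{d-1}{n+1}\Big\rfloor,\qquad\lambda=\frac\delta{\sqrt n},\qquad\varrho(y)\propto e^{-y^2/2+nJ(\lambda y)}.$$

The potential of $\varrho$ has second derivative in $[1/2,2]$ and derivative $-\delta\sqrt nJ'(0)$ at zero. Its minimizer $D$ is therefore positive and of order $\sqrt n$. Moreover, $\varrho$ has variance at most 2 and gives mass at most $Ce^{-D^2/16}$ to $\{|y-D|>D/2\}$.

**Gates.** Fix a smooth $\psi$ supported in $[-1/3,1/3]$ with $\psi(u)=u$ on $[-1/4,1/4]$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that vanishes on $[-2/5,2/5]$ and equals 1 outside $(-1/2,1/2)$. For $(x,y)\in\mathbb R\times\mathbb R^K$, set

$$\Psi(x,y)=\sin x\sum_{k=1}^K\psi(y_k/D)\prod_{j<k}\chi(y_j/D).$$

For $D\ge1$, both $|\Psi|$ and $\|\nabla^2\Psi\|$ are bounded by a universal constant $C_0\ge1$. To see this, note first that near any point only one term can be nonzero, namely the first with $|y_k/D|\le1/3$. It remains to bound the derivatives of a product $\prod_j\chi(u_j)$. Put $H=\sum_j(1-\chi(u_j))$. We have $\chi'^2\le2\|\chi''\|_\infty(1-\chi)$, and a product omitting at most two factors is at most $e^{2-H}$. The gradient is thus bounded by $C\sqrt He^{-H}$, and the off-diagonal Hessian has Frobenius norm at most $CHe^{-H}$. The diagonal entries are bounded by $\|\chi''\|_\infty$.

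**The joint law.** Put $\eta=\delta/C_0$. Order the variables as $x$, then $y_1,\dots,y_K$, then $(\omega_{k,j})_{k\le K,\,j\le n}$. Define

$$V=\frac{x^2+|y|^2}2+\eta\Psi(x,y)+\sum_{k,j}\big[U(\omega_{k,j})-\lambda y_k\omega_{k,j}+G(\lambda y_k)\big].$$

Append independent standard Gaussians to reach dimension $d$. The contributions of $\eta\Psi$, $b$, the bilinear terms and $G$ to $\nabla^2V-I$ have norms at most $\delta,\delta,\delta$ and $2\delta^2$. Hence the target is $\kappa$-conditioned and Section B.1 applies.

### B.3. The slow direction

Eliminating the variables $\omega_{k,j}$ by (11) cancels the last sum in $V$, by the definition of $G$. Up to a constant, what remains is $(x^2+|y|^2)/2+\eta\Psi$.

Fix $x$ and $y_1,\dots,y_{k-1}\ge D/2$. If $|y_k|\le D/4$, then $\Psi=y_k\sin x/D$ whatever the later coordinates are. The function $F$ in (12) for the coordinate $y_k$ therefore satisfies

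$$F'(u)=u+\frac\eta D\sin x+E(u),\qquad|E(u)|\le4\delta\,(|u|-D/4)_+.$$

Conditions (12) become

$$m+\frac\eta D\sin x=-\mathbb E\,E(m+s\xi),\qquad\frac1s-s=\mathbb E\,\xi E(m+s\xi).$$

We already know that $s\in[1/2,2]$. The first equation gives $|m|\le\eta+4\delta(|m|+2)$, so $|m|\le1$. Both right-hand sides are then $O(e^{-cD^2})$. For large $A$, we obtain

$$m=-\frac\eta D\sin x+O(1/d),\qquad s=1+O(1/d),\tag{13}$$

uniformly in $k$, $x$ and these prefixes.

Under $\pi$, by contrast, integrating out the $\omega_{k,j}$ gives $(x,y)$ a density proportional to $e^{-\eta\Psi}$ with respect to $\mathcal N(0,1)\otimes\varrho^{\otimes K}$. This density is at least $e^{-2\delta}$. Let $\bar y$ be the mean of $\varrho$. For large $A$ and $d$, a union bound and Chebyshev's inequality show that the event

$$\mathsf E=\Big\{\max_k|y_k-D|\le D/2,\quad\Big|\sum_k(y_k-\bar y)\Big|\le3\sqrt K\Big\}$$

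has $\varrho^{\otimes K}$-probability at least $1/2$. On $\mathsf E$, (13) shows that the latent coordinates $\zeta_k$ corresponding to the $y_k$ satisfy

$$\frac1{\sqrt K}\sum_k\zeta_k=\sqrt K\,\bar y+\frac{\eta\sqrt K}D\sin x+O(1).$$

The events $\mathsf E\cap\{\sin x\ge1/2\}$ and $\mathsf E\cap\{\sin x\le-1/2\}$ both have $\pi$-probability bounded below. This unit linear functional of the latent vector thus has variance at least $cK/D^2\ge c'd/\log^2d$.

Finally, the first latent coordinate has variance $\operatorname{Var}_\pi(x)/s_1^2\le(1+4\delta)/(1-4\delta)\le2$. ∎

## C. Proof of Theorem 4.2

We use two classical facts. Marginals of log-concave densities are log-concave (Prékopa, 1973). A log-concave law on $\mathbb R$ with variance $s^2$ has Poincaré constant at most $12s^2$ (Bobkov, 1999).

Write $S=(T^{\rm ML})^{-1}$ and $Z_i=S_i(X)=(X_i-m_i)/s_i$. The $Z_i$ are martingale differences with conditional variance 1. This gives the mean, the covariance and the lower bound.

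If $X=A(X')$ with $A\in\mathcal A$, then $X_{<i}$ and $X'_{<i}$ determine each other. Given them, $X_i$ is an increasing affine function of $X_i'$. Both vectors therefore produce the same $Z$, and we may assume that $\pi$ is log-concave.

### C.1. Smooth densities on a cube

Suppose first that $\pi$ has density $p=e^{-V}$ on $[-R,R]^d$, with $V$ smooth and convex on $\mathbb R^d$. All conditional moments below are then smooth on the closed cube. Write $\mathbb E_i$ for expectation given $X_{\le i}$.

Fix a smooth $f$, and set

$$g=f\circ S-\mathbb Ef(Z),\qquad g_i=\mathbb E_ig,\qquad\Delta_i=g_i-g_{i-1}.$$

Orthogonality of martingale increments gives $\sum_i\mathbb E\Delta_i^2=\mathbb Eg^2$.

**Step 1: a triangular vector field.** Let $p_i$ be the density of $X_{\le i}$. Define $u_i(x_{\le i})$ recursively by

$$p_iu_i=-\int_{-R}^{x_i}\Big[p_ig_i+\sum_{j<i}\partial_j(p_iu_j)\Big](x_{<i},t)\,\mathrm dt.$$

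Then $\sum_{j\le i}\partial_j(p_iu_j)=-p_ig_i$. The function $u_i$ vanishes at $x_i=-R$. At $x_i=R$ the integral equals $p_{i-1}g_{i-1}+\sum_{j<i}\partial_j(p_{i-1}u_j)$, which is zero by the preceding stage, or by $\mathbb Eg=0$ when $i=1$.

Thus $\operatorname{div}(pu)=-pg$ and $u$ is tangent to the boundary. For every smooth $\phi$,

$$\mathbb E[g\phi]=\mathbb E[u\cdot\nabla\phi].\tag{14}$$

**Step 2: convexity controls the diagonal derivatives.** Differentiating $g=u\cdot\nabla V-\operatorname{div}u$ gives

$$\partial_jg=\sum_iu_i\,\partial_{ij}V-\frac1p\sum_i\partial_i(p\,\partial_ju_i).$$

Insert this in (14) with $\phi=g$ and integrate by parts. There is no boundary term, because $u_j\partial_ju_i=0$ on the faces $x_i=\pm R$. Indeed, $u_i$ and its tangential derivatives vanish there. We obtain

$$\mathbb Eg^2=\mathbb E[u^\top\nabla^2V\,u]+\sum_{i,j}\mathbb E[\partial_iu_j\,\partial_ju_i].$$

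Since $u$ is triangular, the terms with $i\ne j$ vanish. Convexity of $V$ yields

$$\sum_i\mathbb E(\partial_iu_i)^2\le\mathbb Eg^2.\tag{15}$$

**Step 3: the field in latent coordinates.** Define

$$v_i=u\cdot\nabla S_i=\frac{u_i}{s_i}-\frac{u\cdot\nabla m_i}{s_i}-\frac{u\cdot\nabla s_i}{s_i}\,Z_i.$$

Condition on $X_{<i}$, and let $\Pi$ be the orthogonal projection onto the span of the orthonormal pair $1,Z_i$. By triangularity, $u\cdot\nabla m_i$ and $u\cdot\nabla s_i$ depend only on $X_{<i}$. The last two terms of $v_i$ therefore lie in the range of $\Pi$. The conditional law of $X_i$ is log-concave with variance $s_i^2$, so

$$\mathbb E_{i-1}(v_i-\Pi v_i)^2\le s_i^{-2}\operatorname{Var}(u_i\mid X_{<i})\le12\,\mathbb E_{i-1}(\partial_iu_i)^2.\tag{16}$$

To bound $\Pi v_i$, take constants $a,b$ with $a^2+b^2=1$, and put $\psi=aZ_i+b(Z_i^2-1)/2$. The moment matching in (1) gives $\mathbb E_{i-1}\psi=0$. Apply (14) to $\phi=\chi(X_{<i})\psi$, with $\chi$ any smooth function. The term $\mathbb E[\psi\,u\cdot\nabla\chi]$ vanishes because $u\cdot\nabla\chi$ depends only on $X_{<i}$. Since $\chi$ is arbitrary,

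$$\mathbb E_{i-1}[(a+bZ_i)v_i]=\mathbb E_{i-1}[g\psi]=\mathbb E_{i-1}[\Delta_i\psi].$$

The one-dimensional Poincaré inequality for $Z_i$ gives $\mathbb E_{i-1}\psi^2\le12\,\mathbb E_{i-1}(a+bZ_i)^2=12$. Applying Cauchy–Schwarz and maximizing over $(a,b)$, we get

$$\mathbb E_{i-1}(\Pi v_i)^2\le12\,\mathbb E_{i-1}\Delta_i^2.\tag{17}$$

**Step 4: conclusion.** Sum (16) and (17) over $i$, take expectations and use (15). This gives $\mathbb E|v|^2\le24\,\mathbb Eg^2$. By (14) and the chain rule,

$$\mathbb Eg^2=\mathbb E[v\cdot\nabla f(Z)]\le\big(24\,\mathbb Eg^2\big)^{1/2}\big(\mathbb E|\nabla f(Z)|^2\big)^{1/2}.$$

Hence $\operatorname{Var}f(Z)\le24\,\mathbb E|\nabla f(Z)|^2$.

### C.2. General log-concave densities

Write $\pi=e^{-V}$ with $V:\mathbb R^d\to(-\infty,\infty]$ convex and lower semicontinuous. Integrability implies $V(x)\ge a|x|-b$ for some $a>0$ and $b\in\mathbb R$. For $k\ge a$, the function

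$$\bar V_k(x)=\inf_y\{V(y)+k|x-y|\}$$

is convex and $k$-Lipschitz, obeys the same lower bound, and increases to $V$ as $k\to\infty$. Convolving with a symmetric mollifier of radius $k^{-2}$ gives a smooth convex $V_k$ with $\bar V_k\le V_k\le\bar V_k+1/k$.

Let $\pi_k\propto e^{-V_k}\mathbf 1_{[-k,k]^d}$. By dominated convergence, $\pi_k\to\pi$ in total variation. The same argument applies, for fixed $x_{<i}$, to the integrals of $1$, $x_i$ and $x_i^2$ over $x_{\ge i}$. The conditional means and variances therefore converge $\pi$-almost everywhere, and so do the inverse flows.

The latent distributions of the $\pi_k$ thus converge weakly to $\nu^{\rm ML}$. For bounded smooth $f$ with bounded gradient, both sides of the inequality proved in Section C.1 pass to the limit. ∎
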